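\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\Hy}{\mathbb{H}}
\newcommand{\f}[1]{\mathfrak{#1}}
\newcommand{\ad}{\operatorname{ad}}
\newcommand{\Ad}{\operatorname{Ad}}
\newcommand{\SLt}{\widetilde{\mathrm{SL}}(2)}

\begin{document}

\title{Maxwell Points and Single-Valued Optimal Synthesis on Homogeneous Spaces of Unimodular Lie Groups and on Universal Covers of Closed Orientable 3-Manifolds}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Uniqueness of length minimizers is studied for arbitrary norms, with no smoothness or strict convexity assumed. We show that Maxwell points accumulate at every regular point of a nonholonomic sub-Finsler manifold, and we find a second, global, obstruction to uniqueness, of which SH(2) is the basic example. We then classify the homogeneous spaces $G/K$, with $G$ connected and unimodular and $K$ compact, that carry an invariant sub-Finsler structure with unique minimizers. Besides products of Euclidean spaces and symmetric spaces of noncompact type, the list contains twisted bundles such as $\SLt$. On these bundles a norm with corners removes all cut points, and no differentiable norm does. Finally, we prove that a closed orientable 3-manifold has an intrinsic metric with unique minimizers in its universal cover if and only if it is aspherical and is modelled neither on the Heisenberg group nor on SH(2).
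\end{abstract}

\section{Introduction}

In this work we ask which optimal control problems have a single-valued optimal synthesis, i.e., exactly one minimizer for each terminal point. The question comes from the solution of the sub-Riemannian problem on $\mathrm{SH}(2)=\mathrm{Sol}$ by Butt, Sachkov and Bhatti \cite{BSB}. Their Maxwell set has a local part, adjacent to the initial point, and a global part, which lies at a positive distance from it. A global part is also present for the standard Riemannian metric on this group \cite{CS}. In these works, as in \cite{DGNQ}, Maxwell points are produced by symmetries of a particular Hamiltonian system. This does not tell us whether a different cost could remove them.

For complete Riemannian manifolds, uniqueness of minimizers amounts to simple connectedness and absence of conjugate points. The Lie groups with a left-invariant metric of nonpositive curvature were found by Azencott and Wilson \cite{AW}, and conjugate points on groups that admit a flat metric were studied in \cite{HO}. Croke and Schroeder \cite{CrS} obtained restrictions on the fundamental group of a closed manifold without conjugate points. Some of these were extended to length spaces in which two points of the universal cover are joined by one locally minimizing curve \cite{Leb}, \cite{Dib}. Ivanov and Kapovitch \cite{IK} proved for smooth metrics that centralizers virtually split, which excludes closed manifolds modelled on $\SLt$. A recent preprint \cite{OA} constructs a closed 3-manifold without conjugate points that has no metric of nonpositive curvature. In sub-Riemannian geometry, cut points are known to accumulate at the initial point when there are no abnormal minimizers, see \cite{ABB}.

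We allow any distribution and any norm. Geodesics may then branch, there need not be an exponential mapping, and we cannot assume that locally minimizing curves are minimizing. Our obstructions are therefore topological. We prove the following results.
\begin{enumerate}
\item Maxwell points accumulate at each regular point of a bracket generating distribution of positive corank, for every continuous norm (Theorem \ref{thm:local}).
\item In a manifold with a proper intrinsic metric and unique minimizers, an isometry that generates a free and proper action of $\Z$ has translation length equal to its infimal displacement (Theorem \ref{thm:transl}). This gives an algebraic necessary condition on every homogeneous space with compact isotropy (Theorem \ref{thm:global}).
\item For connected unimodular $G$ and compact $K$, we determine all $G/K$ that admit an invariant structure with unique minimizers (Theorem \ref{thm:class}). The list includes $\SLt$, where a norm without cut points exists but must have corners (Theorem \ref{thm:corner}). In particular, the splitting theorem of \cite{IK} fails for continuous Finsler metrics.
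\item Among closed orientable aspherical 3-manifolds, the Nil and Sol manifolds are the only ones on whose universal cover every lifted intrinsic metric has Maxwell points (Theorem \ref{thm:three}).
\end{enumerate}
For non-unimodular groups we obtain only necessary conditions, except for simply connected groups of dimension three.

Section 2 fixes the setting and states the results that we quote. Sections 3 and 4 treat the local and the global obstruction. In Section 5 we construct the norms without cut points. Sections 6 and 7 contain the two classifications, and Section 8 sums up.

\section{Previous Work}

\subsection{Problem Statement}

Let $M$ be a connected manifold of dimension $n$. A sub-Finsler structure consists of a smooth bracket generating distribution $\Delta$ of constant rank and a continuous function $\|\cdot\|$ on $\Delta$ which is a norm on each fibre. We consider the problem
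\begin{equation}\label{eq:problem}
\dot q\in\Delta,\qquad q(0)=q_0,\quad q(t_1)=q_1,\qquad l=\int_0^{t_1}\|\dot q\|\,dt\to\min .
\end{equation}
It is equivalent to the time-optimal problem whose control set is the unit ball of the norm. Its value is denoted by $d(q_0,q_1)$.

A \emph{minimizer} is a solution of (\ref{eq:problem}), and a \emph{geodesic} is a locally minimizing curve; both are taken up to reparametrization. A \emph{Maxwell point} is a point reached from $q_0$ by two distinct minimizers. Borrowing a word from Busemann \cite{Bus}, we call a structure \emph{straight} if its metric is complete and any two points are joined by exactly one geodesic. Such a structure has no Maxwell points, and none of its geodesics loses optimality.

By a homogeneous space we mean $M=G/K$, where $G$ is a connected Lie group acting effectively and $K$ is the compact stabilizer of a point $o$. For a $G$-invariant structure the metric $d$ is proper, so minimizers exist. By a theorem of Berestovskii \cite{Ber}, these structures account for all invariant intrinsic metrics that induce the topology of $M$.

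If minimizers of a proper intrinsic metric are unique, they depend continuously on their endpoints, by the Arzel\`a--Ascoli theorem. Then $M$ is contractible. If $G/K$ is contractible, then $K$ is a maximal compact subgroup, and so every compact subgroup of $G$ has a fixed point.

\subsection{Known Results}

\emph{The group} SH(2) \cite{BSB}. For the system $\dot x=u_1\cosh z$, $\dot y=u_1\sinh z$, $\dot z=u_2$ with the Euclidean norm on controls, each point is reached by at most two minimizers. The cut locus lies in the plane $z=0$. The formulas of \cite[Section 4]{BSB} show that it is swept by arcs of the hyperbolas $x^2-y^2=\mathrm{const}$. These are level sets of a conjugation invariant function, whose generalization appears in Lemma \ref{lem:I}.

\emph{Nilpotent approximation} \cite{Bel}, \cite{ALN}. Suppose that $q_0$ is regular, i.e., the growth vector of $\Delta$ is constant near $q_0$. Then there are an $n$-dimensional Carnot group with dilations $\delta_\varepsilon$ and a left-invariant homogeneous distance $\hat d$, and a homeomorphism $\phi$ from a neighbourhood of its identity onto a neighbourhood of $q_0$, taking the identity to $q_0$, such that
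\begin{equation}\label{eq:nil}
\varepsilon^{-1}d(\phi\delta_\varepsilon x,\phi\delta_\varepsilon y)\to\hat d(x,y),\qquad\varepsilon\to0,
\end{equation}
uniformly on compact sets. The step of the group is at least $2$ if $\operatorname{rank}\Delta<n$.

\emph{Polydiscs} \cite{Wolf}, \cite{Loos}. Let $X$ be an irreducible Hermitian symmetric space of noncompact type and rank $r$, with complex structure $J$ and minimal holomorphic curvature $-1$. Every tangent vector $u$ is tangent to a \emph{polydisc}, that is, a totally geodesic complex submanifold $(\Hy^2)^r$ whose factors have curvature $-1$. Thus
\begin{equation}\label{eq:spec}
u=\sum_{j=1}^r a_je_j,\qquad a_j\ge0,
\end{equation}
with unit vectors $e_j$ tangent to the factors. The numbers $a_j$ and the \emph{spectral components} $\sum_{a_j=a}e_j$, $a>0$, depend only on $u$. The functions $|u|_*=\sum a_j$ and $\max a_j$ are mutually dual invariant norms.

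\emph{Three-manifolds} \cite{AFW}, \cite{Leeb}. A closed orientable aspherical 3-manifold is either modelled on one of $\R^3$, $\Hy^3$, $\Hy^2\times\R$, $\SLt$, Nil, Sol, or has a nontrivial geometric decomposition along tori and one-sided Klein bottles. Its pieces are hyperbolic or Seifert fibred over hyperbolic orbifolds, and Seifert fibres on the two sides of a cutting surface are not isotopic. If one of the pieces is hyperbolic, the manifold has a Riemannian metric of nonpositive curvature.

\section{Local Maxwell Points}

The local part of the Maxwell set of SH(2) is an instance of the following fact.

\begin{theorem}\label{thm:local}
Let $q_0$ be a regular point of a sub-Finsler manifold with $\operatorname{rank}\Delta<n$. Then every neighbourhood of $q_0$ contains a Maxwell point.
\end{theorem}

\begin{proof}
Suppose that each point of a compact ball of radius $r$ about $q_0$ is reached by only one minimizer. For $L\le r$ consider the ellipsoid
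\[
\mathcal E(y,L)=\{q\mid d(q_0,q)+d(q,y)\le L\}.
\]
Sliding $q$ to $q_0$ along the minimizer is a continuous deformation, and by the triangle inequality it does not increase the sum of distances. So every nonempty $\mathcal E(y,L)$ is contractible.

Identify the Carnot group in (\ref{eq:nil}) with $\R^n$ by exponential coordinates. Let $k\ge2$ be its step, and take $\zeta$ in the top layer with $\hat d(0,\zeta)=1$. Since $\zeta$ is central, $\hat d(x,\zeta)=\hat d(0,\zeta-x)$. Hence the compact sets
\[
E_L=\{x\mid \hat d(0,x)+\hat d(x,\zeta)\le L\}
\]
are invariant under the involution $x\mapsto\zeta-x$. Its fixed point satisfies $\hat d(0,\zeta/2)=2^{-1/k}$, so $\zeta/2\notin E_L$ for $L<2^{1-1/k}$.

Let $1\le L<L'$. For small $\varepsilon$, (\ref{eq:nil}) gives
\[
\phi\delta_\varepsilon(E_L)\subset\mathcal E\bigl(\phi\delta_\varepsilon\zeta,\ \varepsilon(L+L')/2\bigr)\subset\phi\delta_\varepsilon(E_{L'}).
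\]
The second inclusion holds because the middle set is connected, contains $q_0$, and misses $\phi\delta_\varepsilon(\partial E_{L'})$. Therefore the inclusion $E_L\subset E_{L'}$ is null-homotopic.

Choose $1=L_0<L_1<\dots<L_n<2^{1-1/k}$. The points $0,\zeta$ define an equivariant map $S^0\to E_{L_0}$. An equivariant map $S^i\to E_{L_i}$ extends to an equivariant map $S^{i+1}\to E_{L_{i+1}}$: use a null-homotopy on one hemisphere and the involution on the other. We obtain an equivariant map $S^n\to\R^n\setminus\{\zeta/2\}$, contrary to the Borsuk--Ulam theorem.
\end{proof}

By \cite{BSB}, two minimizers cannot be replaced by three in this statement.

\section{Global Maxwell Points}

\subsection{Translation Length}

For an isometry $g$ put $\tau(g)=\lim_{j\to\infty}d(q,g^jq)/j$. This number does not depend on $q$, and $\tau(g)\le d(q,gq)$ for all $q$. When all geodesics are minimizing and the displacement attains its minimum, equality at the minimum follows by constructing an axis \cite{CrS}. To work with uniqueness of minimizers alone, we use a cohomological form of Dold's theorem \cite{Dold}.

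\begin{lemma}\label{lem:dold}
Let $p$ be a prime, and let $\Z_p$ act freely on a manifold $\mathcal X$ with $H^k(\mathcal X;\F_p)=0$ for $k>n$. Then there is no equivariant map from an $n$-connected free $\Z_p$-complex $\Sigma$ to $\mathcal X$.
\end{lemma}

\begin{proof}
Let $Q=\mathcal X/\Z_p$, and let $k$ be the largest degree with $H^k(Q;\F_p)\ne0$. The kernel of the augmentation $\F_p[\Z_p]\to\F_p$ has a filtration with trivial quotients, so the cohomology of $Q$ with coefficients in this kernel vanishes in degree $k+1$. Hence $H^k(\mathcal X;\F_p)=H^k(Q;\F_p[\Z_p])$ maps onto $H^k(Q;\F_p)$, and $k\le n$.

The nonzero group $H^{n+1}(B\Z_p;\F_p)$ injects into $H^{n+1}(\Sigma/\Z_p;\F_p)$. An equivariant map would factor this injection through $H^{n+1}(Q;\F_p)=0$.
\end{proof}

\begin{theorem}\label{thm:transl}
Let $d$ be a proper intrinsic metric with unique minimizers on a manifold $M$, inducing its topology. Let $g$ be an isometry that generates a free and proper action of $\Z$. Then $\tau(g)=\inf_q d(q,gq)$.
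\end{theorem}

\begin{proof}
Denote the infimum by $\ell$, and suppose that $\tau(g)<\tau'<\ell$. For a prime $p>n+2$ consider the polygons
\[
(q_0,\dots,q_{p-1})\in M^p,\qquad q_p:=g^pq_0,\qquad \sum_{i=0}^{p-1}d(q_i,q_{i+1})<p\ell .
\]
They form an open set. Its quotient $\mathcal X$ by the diagonal action of $\langle g\rangle$ is a manifold, and the shift $(q_0,\dots,q_{p-1})\mapsto(q_1,\dots,q_p)$ defines an action of $\Z_p$ on $\mathcal X$.

(1) This action is free. At a fixed point there would be $j$ with $q_{i+1}=g^jq_i$ for all $i$. Then $g^{jp}q_0=g^pq_0$, so $j=1$ and the perimeter is at least $p\ell$.

(2) Slide $q_1$ to $q_0$ along the minimizer, then $q_2$, and so on up to $q_{p-1}$. This deformation is continuous, commutes with $g$, and does not increase the perimeter. It retracts $\mathcal X$ onto a copy of an open subset of $M/\langle g\rangle$. Thus $H^k(\mathcal X;\F_p)=0$ for $k>n$.

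(3) Let $\Sigma$ be the set of probability vectors $(t_i)_{i\in\Z_p}$ with at most $n+2$ nonzero entries. It is the $(n+1)$-skeleton of a simplex, so it is $n$-connected, and the cyclic shift acts freely on it. For $t\in\Sigma$ define $s_i$, $i\in\Z$, by
\[
s_{i+1}-s_i=pt_i,\qquad \sum_{i=0}^{p-1}(s_i-i)=0 .
\]
Then $s_{i+p}=s_i+p$, and shifting $t$ replaces $s_i$ by $s_{i+1}-1$.

Take a continuous curve $\gamma$ with $\gamma(s+1)=g\gamma(s)$. There is $C$, independent of $p$, such that $d(\gamma(s),\gamma(s'))\le\tau'|s-s'|+C$. The polygon $q_i=\gamma(s_i)$ has at most $n+2$ nontrivial sides, so its perimeter is at most $\tau'p+(n+2)C$. For large $p$ this is less than $p\ell$. We get an equivariant map $\Sigma\to\mathcal X$, contrary to Lemma \ref{lem:dold}.
\end{proof}

\subsection{Distorted Elements in Lie Groups}

Let $M=G/K$ be contractible, with an invariant structure. Let $\f r$ and $\f n$ be the radical and the nilradical of $\f g$. Write a Levi subalgebra as $\f l=\f l_c\oplus\f s$, where $\f l_c$ is compact and $\f s$ has no compact factors, and take an Iwasawa decomposition $\f s=\f k_s\oplus\f a\oplus\f u$. Put
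\[
\f n_1=\f n+\f u,\qquad \f p=\f r+\f a+\f u,\qquad \lambda(x)=\tau(\exp x),\quad x\in\f g .
\]
Then $[\f p,\f p]\subset\f n_1$, and $\lambda$ is $\Ad G$-invariant. Let $N_1$ and $P$ be the connected subgroups with Lie algebras $\f n_1$ and $\f p$.

\begin{lemma}\label{lem:groups}
The group $N_1$ is closed, nilpotent and simply connected, and acts freely on $M$. Moreover, $M=Z(G)PF$ for a compact set $F\subset M$.
\end{lemma}

\begin{proof}
By Lie's theorem all elements of $\f n_1$ are $\ad$-nilpotent. So $\Ad N_1$ is a closed unipotent group. Since $\f n_1$ contains the centre of $\f g$, the group $N_1$ is the identity component of $\Ad^{-1}(\Ad N_1)$, and hence closed. A compact subgroup of $N_1$ is central in $G$ and has a fixed point, so it is trivial. This gives simple connectedness and freeness.

Finally, $G=PK_1$, where $K_1$ is the connected subgroup with Lie algebra $\f l_c\oplus\f k_s$. The group $\Ad K_1$ is compact, because a linear semisimple group has finite centre.
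\end{proof}

\begin{lemma}\label{lem:semi}
On every nilpotent subalgebra $\f h\subset\f g$, the function $\lambda$ is a seminorm that vanishes on $[\f h,\f h]$.
\end{lemma}

\begin{proof}
We prove this for $\lambda(x)=\lim_{t\to\infty}|\exp tx|/t$, where $|\cdot|$ is any nonnegative, symmetric, subadditive and locally bounded function on a simply connected nilpotent group. The abelian case is clear.

Otherwise let $Z$ be the last nontrivial term of the lower central series. Its Lie algebra is spanned by central brackets $[x,y]$, and $\exp t^2[x,y]$ is the commutator of $\exp tx$ and $\exp ty$. So $\lambda$ vanishes on this Lie algebra. For $z\in Z$ it follows that
\[
t\lambda(x)=\lim_{j\to\infty}|(z\exp tx)^j|/j\le|z\exp tx| .
\]
Hence $\lambda$ does not change when $|g|$ is replaced by $\inf_{z\in Z}|zg|$. We pass to the quotient by $Z$ and use induction.
\end{proof}

Thus $\f d=\{x\in\f n_1\mid\lambda(x)=0\}$ is an ideal of $\f p$ containing $[\f n_1,\f n_1]$, and $\lambda$ is a $P$-invariant norm on $\f n_1/\f d$. The ideal $\f d$ does not depend on the structure, since all invariant intrinsic metrics are quasi-isometric. We call $H\in\f p$ \emph{expanding} if all eigenvalues of $\ad H|_{\f d}$ have positive real parts.

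\begin{lemma}\label{lem:I}
If there is no expanding element, then there is a continuous $\Ad P$-invariant function $I\not\equiv0$ on $\f d$ with $I\ge0$ and $I(tx)=|t|I(x)$.
\end{lemma}

\begin{proof}
The algebra $\f p$ acts on $W=\f d/[\f n_1,\f d]$ by commuting operators. Each quotient of the filtration $(\ad\f n_1)^j\f d$ is a quotient of $(\f n_1/[\f n_1,\f n_1])^{\otimes j}\otimes W$. A weight of $\f n_1/[\f n_1,\f n_1]$ is either a weight of $\f n_1/\f d$, and so purely imaginary, or a weight of $W$. Hence the real part of any weight of $\f d$ is a nonempty sum of real parts of weights of $W$.

The latter therefore do not lie in an open half-space. By Gordan's theorem there are weights $\mu_i$ of $W$ and numbers $c_i>0$ with $\sum c_i=1$ and $\sum c_i\operatorname{Re}\mu_i=0$. Choose nonzero linear maps $\pi_i:W\to\mathbb C$ with $\pi_i\circ\ad H=\mu_i(H)\pi_i$, and put $I=\prod|\pi_i|^{c_i}$.
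\end{proof}

On SH(2) this function is $I=\sqrt{|x^2-y^2|}$.

\begin{theorem}\label{thm:global}
If an invariant structure on a homogeneous space $M$ has no Maxwell points, then $M$ is contractible, $\Delta=TM$, and $\f p$ contains an expanding element.
\end{theorem}

\begin{proof}
The first two claims follow from Section 2.1 and Theorem \ref{thm:local}. Suppose that the third one fails, and take $x\in\f d$ with $I(x)=1$. The element $g=\exp x$ generates a free and proper action of $\Z$, and $\tau(g)=0$.

The set $\mathcal C=\exp\{I=1\}$ is closed in $G$ and invariant under conjugation by $Z(G)P$. Its elements have no fixed points. By Lemma \ref{lem:groups} and properness of the action,
\[
\inf_{q\in M}d(q,gq)\ \ge\min_{q\in F,\ g'\in\mathcal C}d(q,g'q)>0 .
\]
This contradicts Theorem \ref{thm:transl}.
\end{proof}

\section{Structures without Cut Points}

\subsection{Definition of the Norm}

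Let $X=X_0\times X_1\times\dots\times X_m$ be a symmetric space of noncompact type. Here $X_1,\dots,X_m$ are its irreducible Hermitian factors, normalized as in Section 2.2, with K\"ahler forms $\omega_i=\langle J\cdot,\cdot\rangle$, and $X_0$ is the product of the other factors. Let $E$ be a Euclidean vector space, and let $\theta$ be an $E$-valued 1-form on $X$ with
\[
d\theta=\sum_{i=1}^m\omega_i\,v_i,\qquad v_i\in E .
\]
On $M=X\times E$ consider the system and the norm
\begin{gather}
\dot x=u=(u_0,\dots,u_m),\qquad \dot f=w+\theta(u),\notag\\
\|(u,w)\|=\sqrt{|u|^2+|w|^2}+c\sum_{i=1}^m|u_i|_*,\qquad c>\max_i|v_i| .\label{eq:norm}
\end{gather}
The first term is a complete Riemannian metric, so minimizers exist.

For $X=\Hy^2$, $v_1\neq0$ and $c=0$, nearly vertical geodesics project to circles and lose optimality. The second term creates a corner in the vertical direction, and its effect is to collapse these circles to points.

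\subsection{Extremal Trajectories}

Fix a curve and write its controls $u(t)$ in a parallel frame along its projection. Parametrize the curve so that $|u|^2+|w|^2=1$. A \emph{hypercycle} is a curve in $\Hy^2$ of constant curvature $b$, $|b|<1$.

\begin{proposition}\label{prop:extr}
Along a geodesic, $w=\eta$ and $u_0$ are constant. For $i\ge1$ put $\kappa_i=\langle\eta,v_i\rangle$, and write $u_i(0)$ as in \textup{(\ref{eq:spec})}. Then
\begin{equation}\label{eq:control}
u_i(t)=\sum_ja_j\exp\Bigl(\frac{\kappa_ia_jt}{a_j+c}\,J\Bigr)e_j .
\end{equation}
Thus $x_i(t)$ lies in a polydisc, and its $j$-th component is either constant or a hypercycle of curvature $\kappa_i/(a_j+c)$ traversed with speed $a_j$.
\end{proposition}

\begin{proof}
Let $S$ be the connected isometry group of $X$, with Cartan decomposition $\f k_s\oplus\f m$. Lift the system to $S\times E$ by $g^{-1}\dot g=u\in\f m$; the terminal value of $g$ is free in a coset of the isotropy group. Apply the Pontryagin maximum principle \cite{AS} to the time-optimal problem on a minimizing subarc.

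Let $\eta$ be the momentum dual to $f$, and let $h_\xi$ be the Hamiltonian of the left-invariant field $\xi$ on $S$, lifted by $\dot f=\theta(\dot x)$. Then
\[
\dot\eta=0,\qquad \dot h_\xi=h_{[u,\xi]}+\langle\eta,d\theta(u,\xi)\rangle .
\]
Represent $\xi\mapsto h_\xi$, $\xi\in\f m$, by a vector $h\in\f m$. The control maximizes $\langle h,u\rangle+\langle\eta,w\rangle$ on the unit ball. This ball is isotropy invariant, so $\langle h,[u,\xi]\rangle=0$ for $\xi\in\f k_s$. Hence such $h_\xi$ are constant, and they vanish by transversality. It follows that $(h,\eta)\neq0$, and we normalize the constant maximum to $1$.

The equations are linear in the control, so they persist in our parametrization. The maximum condition says that $(h,\eta)$ is a subgradient of (\ref{eq:norm}) at $(u,w)$:
\[
w=\eta,\qquad u_0=h_0,\qquad h_i-u_i\in c\,\partial|\cdot|_*(u_i).
\]
By monotonicity of the subdifferential, the last relation determines $u_i$ as a 1-Lipschitz function of $h_i$. By the duality of norms in Section 2.2, this function takes $\sum r_je_j$ to $\sum\max(r_j-c,0)\,e_j$. The remaining equations are
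\[
\dot h_0=0,\qquad \dot h_i=\kappa_iJu_i .
\]
They have a unique solution with a given initial value. Substitution shows that it is obtained by rotating each $e_j$ as in (\ref{eq:control}). Note that $|\kappa_i|<c$, since $|\eta|\le1$.

These controls are analytic, so the formulas obtained on overlapping subarcs agree along the whole geodesic.
\end{proof}

\begin{lemma}\label{lem:common}
The projections to $X_i$, $i\ge1$, of all geodesics with given endpoints lie in a common polydisc.
\end{lemma}

\begin{proof}
A hypercycle arc of length $l$ and curvature $b$ has a chord $\rho$ with
\[
\sinh\frac\rho2=\frac{\sinh\bigl(l\sqrt{1-b^2}/2\bigr)}{\sqrt{1-b^2}} .
\]
For a geodesic on $[0,T]$ put $l=aT$ and $b=\kappa_i/(a+c)$. Then $\rho=\rho(a)$ is strictly increasing, and $\rho(0)=0$. The Riemannian logarithm of $x_i(T)$ at $x_i(0)$ is
\[
y=\sum_j\rho(a_j)\exp(\varphi(a_j)J)\,e_j
\]
for some angle function $\varphi$. Since $\rho$ is injective, the spectral components of $y$ are complex multiples of those of $u_i(0)$. By (\ref{eq:control}), $u_i(t)$ stays in their complex span. This span is tangent to every polydisc tangent to $y$. Hence $x_i(t)$ lies in any such polydisc, and $y$ depends only on the endpoints.
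\end{proof}

\subsection{Optimality}

\begin{lemma}\label{lem:hyper}
Let $d\vartheta$ be the area form of $\Hy^2$, and let $|b|<1$. A hypercycle arc of curvature $b$, possibly reduced to a point, is the only minimizer of $\operatorname{length}-b\int\vartheta$ among curves with the same endpoints.
\end{lemma}

\begin{proof}
Place the arc in the upper half-plane on a Euclidean ray with direction $(b,\sqrt{1-b^2})$. The form $\alpha=(b\,dx+\sqrt{1-b^2}\,dy)/y$ has unit norm, and $\alpha-b\vartheta$ is closed. So the functional is at least $\int(\alpha-b\vartheta)$, which depends only on the endpoints. Equality forces the curve to move in the given direction.
\end{proof}

\begin{theorem}\label{thm:straight}
The structure \textup{(\ref{eq:norm})} is straight.
\end{theorem}

\begin{proof}
Let $\gamma$ and $\tilde\gamma$ be geodesics with the same endpoints. By Lemma \ref{lem:common}, both project to the product of $X_0$ and some fixed polydiscs. Number the hyperbolic planes in these polydiscs by $j\ge1$, and let $\vartheta_j$ be primitives of their area forms.

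Let $\eta$, $a_0=|u_0|$ and $a_j$ be the constants of $\gamma$. Write $k_j$ for the number $\kappa_i$ of the factor that contains the $j$-th plane. On our product $\langle\eta,\theta\rangle-\sum k_j\vartheta_j$ is exact. If $l_0$ and $l_j$ are the lengths of the projections of $\tilde\gamma$, then the Cauchy--Schwarz inequality gives
\begin{align*}
l(\tilde\gamma)&\ge a_0l_0+\sum_j(a_j+c)l_j+\int\langle\eta,\tilde w\rangle\,dt\\
&=a_0l_0+\sum_j\Bigl[(a_j+c)l_j-k_j\int_{\tilde\gamma}\vartheta_j\Bigr]+\mathrm{const},
\end{align*}
where the constant depends only on $\eta$ and the endpoints.

For $\gamma$ itself the first line is an equality. Moreover, $\gamma$ minimizes $l_0$ and, by Lemma \ref{lem:hyper}, each bracket. So $l(\tilde\gamma)\ge l(\gamma)$, and by symmetry the lengths are equal. Equality throughout means that $\tilde w=\eta$ and that $\tilde\gamma$ traverses the same arcs with the same speeds. Hence $\tilde\gamma=\gamma$.
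\end{proof}

In particular, $\SLt$ has the straight left-invariant norm
\begin{equation}\label{eq:sl2}
\sqrt{\frac{\dot x^2+\dot y^2}{y^2}+\Bigl(\dot f-\frac{\dot x}{y}\Bigr)^2}+\frac{2\sqrt{\dot x^2+\dot y^2}}{y},\qquad y>0 .
\end{equation}
It is strictly convex, and it is smooth away from the vertical line. It is preserved by the full isometry group of the Thurston geometry $\SLt$, so it descends to the unit tangent bundle of a closed hyperbolic surface. That manifold has no smooth Riemannian or Finsler metric without conjugate points \cite[Example 5.1, Remark 1.4]{IK}.

\section{Optimal Synthesis on Homogeneous Spaces}

We can now state the first classification.

\begin{theorem}\label{thm:class}
Let $M=G/K$, where $G$ is a connected unimodular Lie group acting effectively and $K$ is compact. The following conditions are equivalent.
\begin{enumerate}
\item[\textup{(1)}] Some invariant sub-Finsler structure on $M$ has no Maxwell points.
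\item[\textup{(2)}] Some invariant sub-Finsler structure on $M$ is straight.
\item[\textup{(3)}] $M$ is contractible and $\f g=\f s\oplus(\f c\ltimes V)$. Here $\f s$ is semisimple without compact factors, $\f c$ is the Lie algebra of a compact group, and $V$ is an abelian Lie algebra with an inner product, on which $\f c$ acts by skew-symmetric operators.
\end{enumerate}
\end{theorem}

\begin{proof}
Clearly (2) implies (1).

\emph{(1) implies (3).} By Theorem \ref{thm:global}, $M$ is contractible and there is an expanding element $H$. The space $\f d_0=\f d\cap\f n$ is an ideal of $\f g$. The trace of $\ad H$ vanishes on $\f g$ by unimodularity. It also vanishes on the reductive algebra $\f g/\f n$, and on $\f n/\f d_0$, where $G$ preserves the norm $\lambda$. Hence it vanishes on $\f d_0$. Since $H$ is expanding, $\f d_0=0$.

By Lemma \ref{lem:semi}, $\f n$ is then abelian and $\lambda$ is a $G$-invariant norm on it. So $G$ preserves an inner product on $\f n$, and $\f s$ acts on $\f n$ trivially.

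Let $\f r_0$ be the centralizer of $\f l$ in $\f r$, and let $\f h$ be a Cartan subalgebra of $\f r_0$. From $[\f g,\f r]\subset\f n$ we get $\f r=\f n+\f r_0=\f n+\f h$. The function $\lambda$ vanishes on $[\f h,\f h]\subset\f n$, so $\f h$ is abelian. If $\f t$ is a complement of $\f h\cap\f n$ in $\f h$, then (3) holds with $\f c=\f l_c\oplus\f t$ and $V=\f n$.

\emph{(3) implies (2).} Moving the $\f c$-fixed vectors from $V$ to $\f c$, we may assume that there are none. Let $\tilde G=\tilde S\times(\tilde C\ltimes V)$ be the universal cover of $G$, and let $X=\tilde S/\tilde K_s$ be the symmetric space of $\f s$. The stabilizer $\tilde K\subset\tilde G$ of $o$ is connected, because $M$ is simply connected.

The group $\tilde G$ acts isometrically on $X\times V$, and its centre acts trivially. So the compact group $K$ acts on $X\times V$ and fixes a point. After conjugation,
\[
\tilde K\subset\tilde K_s\times\tilde C=C'\times Z,
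\]
where $C'$ is compact semisimple and $Z$ is a vector group. Since $K$ is maximal compact and normalizes the image of $C'$, we have $\tilde K=C'\times Z_0$ for a subspace $Z_0\subset Z$.

Put $E=(Z/Z_0)\times V$, with any inner product on the first factor. The group $\tilde K_s\times(\tilde C\ltimes V)$ acts transitively on $E$ by Euclidean isometries, with stabilizer $\tilde K$. Its factor $\tilde K_s$ acts by translations, through a homomorphism $\chi:\tilde K_s\to Z/Z_0$. Thus
\begin{equation}\label{eq:bundle}
M=\tilde S\times_{\tilde K_s}E
\end{equation}
is a principal $E$-bundle over $X$.

The Cartan decomposition of $\f s$ defines a connection on this bundle. The group $\tilde G$ preserves its horizontal spaces and the Euclidean metric on the fibres. Its curvature is an $\tilde S$-invariant 2-form on $X$, and so equals $\sum\omega_iv_i$ for some $v_i\in E$. After trivializing the bundle we are in the setting of Section 5. The norm (\ref{eq:norm}) is $G$-invariant, and it is straight by Theorem \ref{thm:straight}.
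\end{proof}

Next we show that the corners cannot be avoided on twisted bundles. The argument is a homogeneous version of the use of Busemann functions in \cite{CrS}, \cite{IK}.

\begin{theorem}\label{thm:corner}
Let $G/K$ be as in Theorem \ref{thm:class}. It has a straight invariant structure whose norm is differentiable at all nonzero vectors if and only if it has an invariant Riemannian metric making it the product of a symmetric space of noncompact type and a Euclidean space.
\end{theorem}

\begin{proof}
Such a product is straight by the Cartan--Hadamard theorem. For the converse it suffices to show that $\chi=0$ in (\ref{eq:bundle}).

Suppose that $\chi\ne0$. The centre of $\tilde S$ is cocompact in $\tilde K_s$, so it contains an element $z$ that acts nontrivially on $M$. Since $z$ is central in $\tilde G$, the displacement $d(q,zq)=\ell>0$ is constant.

Concatenate the $z$-translates of the minimizer from $q$ to $zq$ into a unit speed curve $\gamma_q:\R\to M$. Each of its arcs of length $\ell$ joins a point to its $z$-translate. So $\gamma_q$ is a geodesic, and it is minimizing by straightness. Uniqueness gives
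\[
\gamma_{gq}=g\gamma_q,\qquad \gamma_{\gamma_q(t)}(s)=\gamma_q(t+s).
\]
Since $\gamma_q$ has a unit velocity at some instant, $\xi(q)=\dot\gamma_q(0)$ exists for all $q$ and is an invariant unit vector field.

The function $\beta(q)=\lim_{j\to\infty}\bigl(d(z^{-j}o,q)-j\ell\bigr)$ is 1-Lipschitz, and $\beta(zq)=\beta(q)+\ell$. So $\beta$ grows at unit rate along each $\gamma_q$. As $\Delta=TM$, it is differentiable almost everywhere, and $d\beta$ is a supporting covector of the norm at $\xi$. Differentiability of the norm makes this covector unique, and hence invariant. Therefore $\beta\circ g-\beta$ is constant for each $g$. These constants define a homomorphism $\tilde G\to\R$ that does not vanish at $z$. This is impossible, since $\tilde S$ is perfect.
\end{proof}

\begin{corollary}
A simply connected 3-dimensional Lie group has a left-invariant sub-Finsler structure without Maxwell points if and only if it is none of the following: $\mathrm{SU}(2)$, the Heisenberg group, or $\R^2\rtimes_A\R$ with $\det A<0$.
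\end{corollary}

\begin{proof}
The unimodular groups are covered by Theorem \ref{thm:class}. The others are the groups $\R^2\rtimes_A\R$ with $\operatorname{tr}A\ne0$. If $\det A<0$, then $\f d=\R^2$ and there is no expanding element. If $\det A=0$, the group carries the metric of $\Hy^2\times\R$. If $\det A>0$, it has a left-invariant metric of negative curvature \cite{Hei}.
\end{proof}

\section{Optimal Synthesis on Covers of Closed 3-Manifolds}

We now drop homogeneity. The case that requires work is that of graph manifolds, where all pieces are Seifert fibred. We make adjacent fibres orthogonal, as in the flip manifolds of \cite{KL}. This forces the connections on the pieces to have curvature, and a corner again prevents the curvature from creating Maxwell points.

\subsection{Minimizers in a Block}

Let $\Omega\subset\Hy^2$ be a closed convex domain bounded by disjoint geodesic lines. Let $\theta$ be a 1-form on $\Hy^2$ with $d\theta=b\cdot\mathrm{area}$. Assume that the function $b$ vanishes outside $\Omega$ and near $\partial\Omega$, and that $|b|,|\nabla b|\le1/8$. A \emph{block} is the space $\Omega\times\R$ with the norm
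\begin{equation}\label{eq:block}
N(|u|,w),\qquad N(a,w)=\sqrt{a^2+w^2}+|a|+|w|,\qquad u=\dot x,\quad w=\dot f-\theta(u).
\end{equation}
Its boundary planes are called \emph{walls}. A wall is a normed plane, whose affine coordinates are the arclength $s$ of the boundary line and $f-\int^s\theta$.

\begin{lemma}\label{lem:block}
Minimizers in a block are unique, and the minimizer between two points of a wall is a segment in that wall. The distance is convex on the product of two distinct walls. The distance from a fixed point is strictly convex on any wall not containing that point.
\end{lemma}

\begin{proof}
After a change of the coordinate $f$, we may take the primitive given by integration in polar coordinates, so that $|\theta|\le1/8$. For $|\kappa|\le2$ the functional $\operatorname{length}-\kappa\int\theta$ is then the length of a complete Randers metric on $\Hy^2$. Its extremals have curvature $\kappa b$. Its second variation on a field with normal component $\nu$ is (see \cite{BP})
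\begin{equation}\label{eq:second}
\int\bigl(\dot\nu^2+(1-\kappa^2b^2+\kappa\,\partial_\perp b)\nu^2\bigr)dt\ \ge\int\bigl(\dot\nu^2+\tfrac12\nu^2\bigr)dt ,
\end{equation}
where $\partial_\perp$ is a normal derivative. So there are no conjugate points. Hence two points are joined by a unique extremal, and the value $\Phi_\kappa(x,x')$ is smooth for $x\ne x'$.

Outside $\Omega$ and near $\partial\Omega$ the extremals are hyperbolic geodesics. Therefore an extremal between points of $\Omega$ stays in $\Omega$, and it is transversal to any boundary line that it meets but does not lie on.

The dual unit ball of $N$ is the sum of the square $[-1,1]^2$ and the unit disc. Let $\Gamma$ be the arc $h\ge1$ of its boundary, with coordinates $(h,\eta)$. For $(h,\eta)\in\Gamma$, every curve from $q=(x,f)$ to $q'=(x',f')$ has length at least
\[
\Psi_{h,\eta}(q,q')=h\,\Phi_{\eta/h}(x,x')+\eta\,(f'-f).
\]
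Equality holds exactly when the curve projects to the extremal and has the constant slope $w/|u|$ supported by $(h,\eta)$.

Along $\Gamma$ this slope runs continuously from $-\infty$ to $+\infty$. For $x\ne x'$ the length of the extremal and the integral of $\theta$ over it are continuous on $\Gamma$, and the length is positive. So every value of $f'-f$ is attained by a curve giving equality. For $x=x'$ the vertical segment gives equality at an end of $\Gamma$. This proves the first sentence of the lemma, and shows that $d=\max_\Gamma\Psi_{h,\eta}$.

Now let the endpoints move affinely in distinct walls, or let one of them be fixed off the wall of the other. The boundary lines are geodesics and $b=0$ near them. Also, the boundary terms containing $\theta$ are absorbed by the affine coordinates. So the second derivative of $\Psi_{h,\eta}$ is $h$ times (\ref{eq:second}). It is nonnegative, and by transversality it is positive if $x$ or $x'$ moves. Hence $d$ is convex.

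Finally, suppose that $d(q,\cdot)$ is affine on a segment of a wall not containing $q$. Choose $\Psi_{h,\eta}$ equal to $d$ at the midpoint. Since it is convex and at most $d$, it equals $d$ on the segment. Then $x'$ is constant on the segment, and the equality condition determines $f'$. So the segment is a point.
\end{proof}

\subsection{Gluing of Blocks}

\begin{proposition}\label{prop:graph}
Let $Y$ be a closed orientable aspherical 3-manifold whose geometric decomposition is nontrivial and has only Seifert pieces. Then $Y$ has an intrinsic metric with unique minimizers in the universal cover.
\end{proposition}

\begin{proof}
Each boundary torus of a piece carries two independent fibre classes: its own and the one from the other side. We make the fibrations of these tori linear and the gluing maps affine. Give each torus the flat metric in which the two fibres are orthogonal and have length $\varepsilon$. The gluing maps, including the involutions that produce Klein bottles, are then isometries interchanging the vertical and horizontal directions.

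On each piece fix a connection which near the boundary is flat and has these horizontal directions. Give the fibres length $\varepsilon$. Give the base orbifold a hyperbolic metric with geodesic boundary, with the boundary lengths prescribed by the tori. These lengths are proportional to $\varepsilon$.

We keep the other Fenchel--Nielsen coordinates fixed, so that as $\varepsilon\to0$ the metrics converge smoothly on compact subsets of the interior. The curvature form is $\varepsilon$ times a fixed form with compact support in the interior. Thus $|b|,|\nabla b|\le1/8$ for small $\varepsilon$. With the norm (\ref{eq:block}), the universal cover of each piece is a block. Since $N(a,w)=N(w,a)$, the blocks are glued along their walls by affine isometries. They form the universal cover of $Y$ and are arranged in a tree.

A minimizer with both ends on a wall lies in that wall. Indeed, otherwise take a block farthest from this wall whose interior it enters. An excursion into that block begins and ends on the same wall, contrary to Lemma \ref{lem:block}.

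Given $q$ and $q'$, take a shortest chain of blocks $B_0,\dots,B_k$ joining them, with separating walls $W_1,\dots,W_k$. By the preceding paragraph, a minimizer consists of minimizers in these blocks. Its crossing points $y_j\in W_j$ minimize
\[
\sum_{j=0}^kd_{B_j}(y_j,y_{j+1}),\qquad y_0=q,\quad y_{k+1}=q'.
\]
Each term is convex. If there were two minimum points, each term would be affine on the segment between them. For the first $j$ at which they differ, this contradicts strict convexity of $d_{B_{j-1}}(y_{j-1},\cdot)$ on $W_j$. So the minimizer is unique.
\end{proof}

\begin{theorem}\label{thm:three}
A closed orientable 3-manifold has an intrinsic metric, inducing its topology, with unique minimizers in the universal cover if and only if it is aspherical and is not a Nil or Sol manifold.
\end{theorem}

\begin{proof}
Uniqueness of minimizers makes the cover contractible. The fundamental group of a Nil or Sol manifold contains an element $g$ of infinite order whose powers have sublinear word length: take it in the circle fibre, or in the torus fibre of a finite cover. Then $\tau(g)=0$ for every lifted metric. By compactness, the displacement of $g$ has a positive lower bound. Theorem \ref{thm:transl} excludes these manifolds.

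Conversely, the geometries $\R^3$, $\Hy^3$, $\Hy^2\times\R$ and the manifolds with a hyperbolic piece have metrics of nonpositive curvature. The geometry $\SLt$ is covered by (\ref{eq:sl2}), and the remaining manifolds by Proposition \ref{prop:graph}.
\end{proof}

\section{Conclusion}

We considered uniqueness of minimizers for arbitrary norms. Both parts of the Maxwell set found on SH(2) reflect general obstructions: nonholonomy forces the local part, and distortion forces Maxwell points even when all directions are admissible. On contractible homogeneous spaces of unimodular groups, and on covers of closed orientable aspherical 3-manifolds, we showed that a suitable metric removes all Maxwell points unless the second obstruction is present.

For non-unimodular groups, Theorem \ref{thm:global} gives necessary conditions. We have not determined whether they are sufficient for arbitrary norms, beyond simply connected groups of dimension three.

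\end{document}
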